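\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\newcommand{\out}{\operatorname{out}}

\title{On Upper Bounds for Zadeh's Rule on Acyclic Unique Sink Orientations of Hypercubes: Random Starts and Tie Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zadeh's least entered rule can be used to walk to the sink of an acyclic unique sink orientation (AUSO) of the $d$-cube. Exponential lower bounds are known for the length of this walk, while non-trivial upper bounds have been lacking. We prove that on every AUSO, however ties are broken, the rule makes at most $2d(3/2)^d$ pivots on average over the starting vertex. The base $3/2$ is best possible. For all large $d$ we construct an AUSO, not claimed to be realizable by a linear program, on which the rule with least index tie breaking makes at least $(3/2)^{d-o(d)}$ pivots from all but a fraction $2/d$ of the vertices. We also show that suitable tie breaking gives an exponential saving on every AUSO and from every starting vertex. A deterministic tie breaking rule guarantees $O(1.71^d)$ pivots, and a randomized one $O(\sqrt d\,2^{d/2})$ pivots in expectation.
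\end{abstract}

\section{Introduction}

Klee and Minty \cite{KM} showed that the simplex method with Dantzig's pivot rule can visit all $2^d$ vertices of a deformed $d$-cube. A random starting vertex is no remedy for such an example. A deterministic rule without memory that follows a Hamiltonian path will follow it from any of its vertices, and so makes $(2^d-1)/2$ pivots on average.

In 1980 Zadeh \cite{Za} proposed a rule with memory, the \emph{least entered rule}, which chooses an improving variable that has so far entered the basis least often. Friedmann \cite{Fr} proved a superpolynomial lower bound for it on linear programs, and Disser, Friedmann and Hopp \cite{DFH} an exponential one. Both use specially designed tie breaking.

We study the rule on acyclic unique sink orientations (AUSOs) of hypercubes \cite{SW,WH}. An orientation of the edges of $\{0,1\}^d$ is a USO if every face has exactly one sink, in which case every face also has exactly one source \cite{SW}. It is an AUSO if it has no directed cycle. For example, a generic linear function on a combinatorial cube induces an AUSO. An edge has \emph{direction} $j$ if its ends differ in bit $j$. Its \emph{signed direction} is $+j$ if it changes this bit from $0$ to $1$, and $-j$ otherwise. The signed directions play the role of the $2d$ variables of a linear program. We write $\out(v)$ for the set of directions of the edges leaving $v$.

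Aoshima, Avis, Deering, Matsumoto and Moriyama \cite{AADMM} found AUSOs of dimension up to $9$ on which Zadeh's rule can follow a Hamiltonian path. They pointed out that no non-trivial upper bound was known for the rule, and they asked about the effect of tie breaking. Thomas \cite{Th} later proved a lower bound of order $2^{d/6}$ on AUSOs, and again noted the absence of upper bounds.

In this paper we give such bounds. They are listed in Table~\ref{tab:results} and hold on every AUSO. We also prove that the first of them is tight up to a factor $2^{o(d)}$, even for least index tie breaking, and for almost all starting vertices of a single cube.

\begin{table}[ht]
\centering
\caption{Upper bounds on the (expected) number of pivots of Zadeh's rule}
\label{tab:results}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Starting vertex & Tie breaking & Pivots\\ \hline
uniformly random & arbitrary & $2d\,(3/2)^d$\\
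arbitrary & a uniformly random list & $2d\,(7/4)^d$\\
arbitrary & suitable deterministic guides & $O(1.71^d)$\\
arbitrary & uniformly random guides & $\sqrt{8d}\;2^{d/2}$\\ \hline
\end{tabular}
\end{table}

The upper bounds come from one observation. On a cube, the parities of the counters determine the current vertex. This forces Zadeh's rule to keep arriving at sinks of faces that contain its starting vertex. By breaking ties suitably, we can replace the starting vertex in this statement by any vertex we like.

The closest earlier upper bounds concern other algorithms. Hansen, Paterson and Zwick \cite{HPZ} proved bounds of $O(1.80^d)$ for Random-Edge and $O((3/2)^d)$ for Random-Jump on AUSOs. Like them, we use the distribution of outdegrees. Guided tie breaking makes Zadeh's rule perform the join operation of G\"artner and Thomas \cite{GT}, and our use of random guides is the sampling idea of Aldous \cite{Al}. Random-Facet and its variants are subexponential on AUSOs \cite{Ga,HZ}, so our results concern the behaviour of Zadeh's rule and do not give a faster way to find the sink.

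Section~\ref{sec:rules} defines the tie breaking rules. The upper bounds are proved in Section~\ref{sec:upper} and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:disc} lists some questions that remain.

\section{Zadeh's rule and tie breaking}
\label{sec:rules}

The history array $h$ is indexed by the signed directions and is initially zero. The entry $h(t)$ counts the uses of $t$.

\medskip\noindent
\emph{Zadeh's rule}: leave the current vertex along an outgoing signed direction $t$ for which $h(t)$ is smallest.
\medskip

A \emph{run} is a path from a starting vertex to the global sink that obeys this rule. The \emph{level} of a step is the smallest value just mentioned. A run \emph{favours} a set $I$ of signed directions at level $\ell$ if, at every step of level $\ell$, it chooses a member of $I$ whenever the rule permits one. Every run favours the empty set. We consider the following ways of breaking ties.

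\begin{itemize}
\item \emph{List}. Fix an ordering of the $2d$ signed directions and choose the first permitted one. The run favours every initial segment of the list at every level.
\item \emph{Least index}. Use the list $+1,-1,+2,-2,\dots,+d,-d$.
\item \emph{Guides}. Fix vertices $b_0,b_1,\dots$. At level $\ell$, prefer a step that decreases the Hamming distance to $b_\ell$, and break any remaining tie arbitrarily. The run favours the set $I_\ell$ of the $d$ signed directions that set a bit to its value in $b_\ell$.
\end{itemize}

None of these uses any information about the orientation except the tied edges at the current vertex.

Let $c_j=h(+j)+h(-j)$ be the number of times bit $j$ has been flipped. Since $+j$ and $-j$ alternate, the signed direction that would flip it next has been used $\lfloor c_j/2\rfloor$ times. The least-used direction rule (see \cite{AADMM}), which minimizes $c_j$, is therefore a special case of Zadeh's rule, and the first line of Table~\ref{tab:results} applies to it too.

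\section{Upper bounds}
\label{sec:upper}

\subsection{Preliminaries}

We use the following theorem of Williamson Hoke \cite{WH}.

\begin{thm}\label{thm:WH}
An AUSO of the $d$-cube has exactly $\binom dk$ vertices of outdegree $k$, for $k=0,\dots,d$.
\end{thm}

By acyclicity, every vertex of a face has a directed path to the sink of that face, and can be reached from its source. For a vertex $b$ define
\[
Z(b)=\{v : v_j=b_j \text{ for all } j\in\out(v)\}.
\]
A vertex $v\in Z(b)$ is the sink of the smallest face containing $v$ and $b$, so it can be reached from $b$. The global sink always belongs to $Z(b)$.

\begin{lem}\label{lem:rest}
Let a run start at $a$ and favour $I$ at level $\ell$. Put $q(t)=\ell+1$ for $t\in I$ and $q(t)=\ell$ otherwise. Let $w=w(\ell,I)$ be the first vertex of the run at which $h(t)\ge q(t)$ for all outgoing $t$.
\begin{enumerate}
\item[(i)] Every step before $w$ uses some $t$ with $h(t)<q(t)$. Hence $w$ is reached within $2d\ell+|I|$ steps, and at $w$ we have $h(t)\le q(t)$ for all $t$, with equality if $t$ is outgoing.
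\item[(ii)] Let $b$ differ from $a$ in exactly those bits $j$ for which $I$ contains the signed direction that changes $a_j$, but not its opposite. Then $w\in Z(b)$.
\end{enumerate}
\end{lem}

\begin{proof}
The vertex $w$ exists because the global sink satisfies its defining condition. At any earlier vertex, some outgoing $t$ has $h(t)<q(t)$. So either the level of the step is below $\ell$, or it equals $\ell$ and a member of $I$ is permitted. In both cases the chosen direction has $h<q$. This proves (i).

For (ii), let $j\in\out(w)$, let $t$ be the signed direction that changes $a_j$, and let $t'$ be its opposite. If $w_j=a_j$, then $t$ is outgoing and
\[
q(t)=h(t)=h(t')\le q(t').
\]
If $w_j\ne a_j$, then $t'$ is outgoing and
\[
q(t')=h(t')=h(t)-1<q(t).
\]
Thus $w_j\ne a_j$ exactly when $q(t)>q(t')$, which is exactly when $b_j\neq a_j$.
\end{proof}

\begin{col}\label{col:Z}
If a run favours the same set $I$ at every level, and $b$ is as in Lemma~\ref{lem:rest}, then the run has at most $2d\,|Z(b)|$ steps. In particular, every run from $a$ has at most $2d\,|Z(a)|$ steps.
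\end{col}

\begin{proof}
The vertices $w(0,I),w(1,I),\dots$ all lie in $Z(b)$. A vertex with an outgoing edge occurs at most once among them, since the equality in (i) determines $\ell$. As $Z(b)$ contains the global sink, $w(\ell,I)$ is the global sink for some $\ell<|Z(b)|$. Now apply (i). For the last statement take $I=\emptyset$.
\end{proof}

\subsection{A random starting vertex}

\begin{thm}\label{thm:avg}
Given an AUSO of the $d$-cube, let $L(a)$ be the length of the longest run that starts at $a$. Then
\[
2^{-d}\sum_a L(a)\le 2d\,(3/2)^d .
\]
Consequently $L(a)\le 2d^2(3/2)^d$ for all but a fraction $1/d$ of the vertices $a$.
\end{thm}

\begin{proof}
Choose $a$ uniformly. A vertex $v$ lies in $Z(a)$ with probability $2^{-|\out(v)|}$. By Theorem~\ref{thm:WH}, the expected size of $Z(a)$ is $\sum_k\binom dk2^{-k}=(3/2)^d$. Apply Corollary~\ref{col:Z} and then Markov's inequality.
\end{proof}

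\subsection{An arbitrary starting vertex}

\begin{thm}\label{thm:ties}
The following bounds hold for every AUSO of the $d$-cube and every starting vertex.
\begin{enumerate}
\item[(a)] With a uniformly random list, the expected length of the run is at most $2d\,(7/4)^d$.
\item[(b)] With a suitable sequence of guides, depending only on $d$, the length is $O(1.71^d)$.
\item[(c)] With independent uniformly random guides, the expected length is at most $\sqrt{8d}\;2^{d/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Generate the list by sorting independent uniform labels from $[0,1]$. Let $I$ be the initial segment with labels below $1/2$. The vertex $b$ of Lemma~\ref{lem:rest} differs from the start in each bit independently with probability $1/4$. Hence $v\in Z(b)$ with probability at most $(3/4)^{|\out(v)|}$. By Theorem~\ref{thm:WH} the expected size of $Z(b)$ is at most $(7/4)^d$, and Corollary~\ref{col:Z} applies.

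For (b) and (c), apply Lemma~\ref{lem:rest} with $I=I_\ell$. The vertex $b$ of the lemma is then $b_\ell$, whatever the start. So within $2d(\ell+1)$ steps the run visits a vertex that can be reached from $b_\ell$. Let $w$ be the vertex of the run after $2dN$ steps, or the sink if the run is shorter. Then $w$ can be reached from each of $b_0,\dots,b_{N-1}$.

(b) Let $k=\lceil0.2271d\rceil$ and $N=\lceil 2^{d-k}d\ln3\rceil$. A given $k$-face is missed by $N$ independent uniform vertices with probability at most $3^{-d}$, and there are fewer than $3^d$ such faces. We may therefore fix guides $b_0,\dots,b_{N-1}$ that meet every $k$-face. The later guides are arbitrary.

Suppose that a vertex $v$ strictly after $w$ on the run has outdegree at least $k$. Then $v$ is the source of a $k$-face, so it has a directed path to one of these guides. That guide has a path to $w$, which closes a directed cycle. Hence all vertices after $w$ have outdegree below $k$, and the run has length at most
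\[
2dN+\sum_{j<k}\binom dj\le O(d^2\,2^{0.7729d})+2^{H(0.2271)d},
\]
where $H$ is the binary entropy. Since $H(0.2271)<0.773$ and $2^{0.773}<1.71$, the bound follows.

(c) Fix a topological order of the $M=2^d$ vertices. The expected number of vertices that come after all of $b_0,\dots,b_{N-1}$ is $\sum_{j<M}(j/M)^N\le M/(N+1)$. After $w$ the run visits only such vertices. Its expected length is thus at most $2dN+M/(N+1)$. Take $N=\lfloor\sqrt{M/(2d)}\rfloor$.
\end{proof}

\section{A matching lower bound}
\label{sec:lower}

In this section we show that the base $3/2$ in Theorem~\ref{thm:avg} cannot be lowered.

\begin{thm}\label{thm:lower}
For every sufficiently large $d$ there is an AUSO of the $d$-cube on which Zadeh's rule with least index tie breaking makes at least
\[
(3/2)^{\,d-O(d^{2/3}\log^2d)}
\]
pivots from all but a fraction $2/d$ of the starting vertices.
\end{thm}

Most bits of the cube will be \emph{data bits}. They carry an orientation in which the set $Z$ is large for most starting vertices, and the run will count through this set, one member per level. The difficulty is that Zadeh's rule must use the outgoing leading bits of the counter at every level. As in \cite{Th}, we let it flip these bits and flip them back. To do this with only $o(d)$ extra bits, and without creating cycles, we protect the leading bits by an error correcting code. The check bits are kept in a \emph{register}, and a \emph{clock} releases the data bits a few at a time.

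\subsection{Preliminaries}

We say that bit $j$ \emph{prefers} the value $e$ at $v$ if the edge of direction $j$ at $v$ points to its end with $j$-th bit $e$. Parts (a) and (b) of the next lemma are special cases of the product and reorientation lemmas of Schurr and Szab\'o \cite{SS}.

\begin{lem}\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the bits of every vertex can be read one at a time, so that the choice of the next bit and its preferred value depend only on the values already read. Then the orientation is an AUSO.
\item[(b)] In a USO, take pairwise disjoint edges such that the two ends of each edge have the same outgoing directions, apart from the direction of that edge. Reversing these edges gives a USO.
\item[(c)] In an AUSO, replace a bit $z$ by a nonempty \emph{bundle} of bits. Compute all preferences with $z$ equal to the product of the members of the bundle, and let every member prefer what $z$ prefers. The result is an AUSO.
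\end{enumerate}
\end{lem}

\begin{proof}
(a) The only sink of a face is obtained by giving each free bit its preferred value when it is read. Record, in reading order, a $1$ for each bit that has its preferred value and a $0$ for each other bit. This string increases lexicographically along every edge.

(b) Reverse the edges one at a time. In a face containing the reversed edge, the new head is a sink exactly when the old head was one. No other vertex is affected.

(c) A new face maps onto an old face. At a sink of the new face all free members of the bundle have the preferred value. If $z$ is free in the old face, then $z$ has this value too. So the sink maps to the old sink, and conversely the old sink has exactly one lift that is a sink. Each new edge maps to a point or to an old edge with the same orientation. A directed cycle would therefore map to a point. But then the preferred value of the bundle is constant along the cycle, which is impossible.
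\end{proof}

\subsection{The counter}

Let $g,p\geq 1$, $G=g^2$, $n=pG$ and $m=pg$. Divide the data bits $1,\dots,n$ into $p$ consecutive \emph{groups} of $G$ bits. Divide each group into $g$ consecutive \emph{slots} of $g$ bits, so that there are $m$ slots in all.

Let $B$ be an orientation of $\{0,1\}^n$ in which the preferred value $\beta_j(x)$ of bit $j$ depends only on the groups before that of $j$. Put $y_j(x)=1$ if $x_j=\beta_j(x)$, and $y_j(x)=0$ otherwise. Then $B$ is an AUSO, and $y(x)$ increases lexicographically along its edges. We write $Z_B$ for the sets $Z$ of $B$.

If $x$ is not the sink of $B$, let $i(x)$ be the position of the last zero of $y(x)$. For a fixed $\alpha\in\{0,1\}^n$ and $i=i(x)$, put
\[
x^+=(x_1,\dots,x_{i-1},\,1-x_i,\,\alpha_{i+1},\dots,\alpha_n).
\]

\begin{lem}\label{lem:count}
The sequence $\alpha,\alpha^+,\alpha^{++},\dots$ lists the members of $Z_B(\alpha)$ and ends at the sink of $B$.
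\end{lem}

\begin{proof}
The members of $Z_B(\alpha)$ are the leaves of a tree of prefixes. Given $x_1,\dots,x_{j-1}$, the admissible values of $x_j$ are $\alpha_j$ and $\beta_j$. If these differ, put the child $\alpha_j$ first. The leftmost leaf is then $\alpha$. We have $y_j(x)=0$ exactly when the path to $x$ takes the first of two children at depth $j$. Hence $x^+$ is the leaf immediately to the right of $x$.
\end{proof}

\begin{lem}\label{lem:large}
One can choose $B$ so that $|Z_B(\alpha)|\ge 2^{-p}(3/2)^{n-G}$ for all but a fraction $4p\,(0.94)^G$ of the words $\alpha$.
\end{lem}

\begin{proof}
For every group and every assignment to the earlier groups, choose the $G$ preferred values independently and uniformly. Fix $\alpha$, and let $N_k$ be the number of admissible prefixes consisting of $k$ groups. Each such prefix has $2^D$ admissible extensions by one group, where $D$ counts the bits of that group with $\beta_j\neq\alpha_j$. These variables $D$ are independent and binomial with parameters $G$ and $1/2$. Thus $2^D$ is at least $1$, has mean $(3/2)^G$, and has second moment $(5/2)^G$.

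By Hoeffding's inequality, $N_1\ge2^{G/4}$ except with probability $e^{-G/8}\le(0.94)^G$. In that event $N_k\ge2^{G/4}$ for all $k\ge1$. Conditionally on the choices for the first $k$ groups, Chebyshev's inequality then gives
\[
\Pr\bigl[N_{k+1}<\tfrac12(3/2)^GN_k\bigr]\le\frac{4\,(10/9)^G}{N_k}\le4\,(0.94)^G .
\]
So $|Z_B(\alpha)|=N_p$ satisfies the stated bound except with probability $4p\,(0.94)^G$. Now average over $\alpha$.
\end{proof}

\subsection{The construction and its validity}

\paragraph{Records.}
Join two words of $\{0,1\}^G$ if they differ in at most four slots. This graph has degree less than $g^416^g$, so it has a proper colouring with that many colours. Let $\chi(z)$ consist of the colour of $z$ and the weight (number of ones) of each slot of $z$. The weights serve to detect one-sided errors, as in Berger's codes \cite{Be}. The value $\chi(z)$ takes $O(g\log 2g)$ bits, and it has the following property.
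\begin{quote}
$(*)$ Distinct words with the same value of $\chi$ differ in at least five slots, and have equal weights slot by slot.
\end{quote}

Let $x$ not be the sink of $B$, and let $i=i(x)$. Replace the entries of $y(x)$ in positions $i,\dots,n$ by zeros, and let $z_k$ be group $k$ of the result. The \emph{record} $R(x)$ is the tuple $(i,\chi(z_1),\dots,\chi(z_p))$. We write it as a binary string of a fixed length $O(m\log 2n)$, followed by the complement of that string. Thus no record arises from another by changing zeros to ones. For the sink of $B$, let $R(x)$ be the all-ones string, which is not a record.

\paragraph{Control bits.}
We add three kinds of \emph{control bits} to the data bits.
\begin{itemize}
\item The \emph{register} has the length of a record.
\item The \emph{clock} has bits $C_1,\dots,C_{2m+2}$. If they are all $1$, the clock has \emph{run out}. Otherwise $\tau$ denotes the index of the first zero.
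\item The \emph{frame} has bits $F_0,\dots,F_4$, with indices modulo $5$. Let $U_e$ be the frame value whose only zero is $F_e$, and $L_e$ the one whose only zeros are $F_e$ and $F_{e+1}$.
\end{itemize}
The \emph{stage} of a vertex is the index of the first zero of its frame, except that $L_4=01110$ has stage $4$ and $11111$ has stage $0$. Both $U_e$ and $L_e$ then have stage $e$.

\paragraph{The corrected word.}
Suppose that the register holds a record $(i,\chi_1,\dots,\chi_p)$ and the data bits hold an arbitrary word $x$. Call bits $1,\dots,i-1$ \emph{protected}, and let $x^k$ be the protected part of group $k$.

We define a word $\hat x$ one group at a time. Its first $k-1$ groups determine $\beta_j(\hat x)$ for every $j$ in group $k$. For an assignment $u$ to the protected bits of group $k$, let $\nu(u)\in\{0,1\}^G$ have ones exactly at the protected positions $j$ with $u_j=\beta_j(\hat x)$. Call $u$ a \emph{codeword} if $\chi(\nu(u))=\chi_k$. If some codeword differs from $x^k$ in at most two slots, then it is unique by $(*)$, and we take it as $\hat x^k$. All other bits of $\hat x$ are copied from $x$.

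We say that $x$ \emph{fits} the record if every $x^k$ is a codeword. In that case $\hat x=x$. Every word that agrees with $x$ in the first $i(x)-1$ bits fits $R(x)$. If the register does not hold a record, we set $i=0$ and $\hat x=x$.

\paragraph{The orientation.}
Outside the frame, the preferred values depend on the stage as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Stage & Data bit $j$ & Clock & Register\\ \hline
$0$ & $\beta_j(\hat x)$ & all $1$ & all $1$\\
$1$ & $\beta_j(\hat x)$, except for (E1), (E2) & all $1$ & all $1$\\
$2$ & $\beta_j(x)$ & all $0$ & all $0$\\
$3$ & $\beta_j(x)$ & all $1$ & all $1$\\
$4$ & $\beta_j(x)$ & all $1$ & $R(x)$\\ \hline
\end{tabular}
\end{center}
The two exceptions apply in stage $1$ when the clock has not run out.
\begin{enumerate}
\item[(E1)] Every data bit $j>i$ prefers $\tau\bmod 2$.
\item[(E2)] Slot $s$, lying in group $k$, is \emph{unlocked} if the register holds a record, $\tau\in\{2s-1,2s\}$, and $x^k$ agrees outside slot $s$ with a codeword $u$. A protected bit $j$ of an unlocked slot prefers $1-u_j$ if $\tau=2s-1$, and $u_j$ if $\tau=2s$.
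\end{enumerate}
The codeword in (E2) is unique by $(*)$. Neither its existence nor its value depends on the contents of slot $s$.

Frame bits prefer $1$, except that the edge between $U_e$ and $L_e$ is directed from $U_e$ to $L_e$ when \emph{gate} $e$ is open.
\begin{itemize}
\item Gate $0$ is open if $x$ is not the sink of $B$ and the register holds $R(x)$.
\item Gate $1$ is open if the clock has run out, the register holds a record that $x$ fits, and $x_i=\beta_i(x)$.
\item Gates $2$, $3$ and $4$ are always open.
\end{itemize}
With all gates open, the frame contains the cycle $U_0,L_0,U_1,\dots,U_4,L_4$. A cycle of this kind also appears in \cite{GT}.

\begin{lem}\label{lem:auso}
This orientation is an AUSO.
\end{lem}

\begin{proof}
First keep all gates closed. Read the frame first. In stage $4$ read the data before the other control bits, and in the other stages read it after them. Read the data group by group, leaving slot $\lceil\tau/2\rceil$, if there is one, until last in its group. Lemma~\ref{lem:tools}(a) applies. Since $U_e$ and $L_e$ have the same stage, opening the gates is an instance of Lemma~\ref{lem:tools}(b). So the orientation is a USO.

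Suppose that it has a directed cycle. The stage cannot be constant on the cycle. Otherwise the bits outside the frame would follow one acyclic orientation and hence be constant, and for fixed values of these bits the frame has no cycle within a stage.

The only edges that lower the weight of the frame go from $U_e$ to $L_e$. From $L_e$ the frame can move only to $U_e$ or $U_{e+1}$. From $U_e$ it can move only to $L_e$ or to $11111$, which it cannot leave. So the cycle goes through the stages $0,1,2,3,4,0,\dots$ in order, and passes gate $e$ during each visit to stage $e$. In stages $2$, $3$ and $4$ the data moves along edges of $B$, so $y$ does not decrease. We obtain a contradiction by showing that $y$ strictly increases over each visit to stages $0$ and $1$.

In such a visit, let $x^\circ$ be the data at a passage of gate $0$, and $x^*$ the data at a passage of gate $1$. Register bits only rise during the visit. Hence $R(x^\circ)$ is the only record that the register can hold, and it holds this record throughout the interval between the two passages. Let $i=i(x^\circ)$.

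\smallskip\noindent
\emph{Before the first passage and after the second.}
On each of these two parts of the visit, every data move is towards $\beta_j(\hat x)$. For the second part this holds because the clock has run out. Also, the data fits $R(x^\circ)$ at one end of each part. Let $k$ be the first group in which a move occurs on the part. The earlier groups are constant, and $\hat x$ agrees with $x$ on them, whether or not the register holds the record. So every move in group $k$ changes a zero of $y$ to a one. Thus $y$ is at least as large at the end of the part as at its beginning.

\smallskip\noindent
\emph{Between the passages.}
We show by induction on $k$ that $\hat x^k=(x^\circ)^k$ throughout this interval, and that $(x^*)^k=(x^\circ)^k$. By the induction hypothesis, the map $\nu$ and the codewords of group $k$ are constant, and $u^\circ=(x^\circ)^k$ is a codeword. Call a slot \emph{low} if it has a position where $\nu(u^\circ)$ is $1$ and $\nu(x^k)$ is $0$. Call it \emph{high} if it has a position where the reverse holds. Moves outside an unlocked slot can only raise $\nu(x^k)$.

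Suppose that at most one slot is low, and that $x^k$ agrees with a codeword $u$ outside some slot $s$. In every slot other than $s$ and the low one, $\nu(u)$ contains all the ones of $\nu(u^\circ)$ and has the same weight, so the two agree there. By $(*)$ we get $u=u^\circ$.

So while at most one slot is low, a slot can be unlocked only if all other slots of the group agree with $u^\circ$. As only an unlocked slot can become low, at most one slot is low at all times. Since $(x^*)^k$ is a codeword, the previous paragraph also gives $(x^*)^k=u^\circ$.

If two slots were ever high together, then no slot of the group could be unlocked from then on. Both would stay high, contradicting $(x^*)^k=u^\circ$. Thus $x^k$ always differs from $u^\circ$ in at most two slots, and $\hat x^k=u^\circ$. This completes the induction.

It follows that $y(x^*)$ and $y(x^\circ)$ agree before position $i$. We have $y_i(x^\circ)=0$ by the definition of $i$, and $y_i(x^*)=1$ because gate $1$ is open. Hence $y(x^*)>y(x^\circ)$.
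\end{proof}

Finally, we replace every control bit by a bundle, which keeps the name of the bit. The \emph{value} of a bundle is the product of its members. By Lemma~\ref{lem:tools}(c) the result is an AUSO, which we call $A$. We number its bits in the order
\begin{gather*}
F_0,\quad \text{slot }1,\ C_1,\ C_2,\quad\dots,\quad\text{slot }m,\ C_{2m-1},\ C_{2m},\\
C_{2m+1},\ C_{2m+2},\quad F_1,\ F_2,\quad\text{register},\quad F_3,\ F_4 .
\end{gather*}

\subsection{The run}

\begin{lem}\label{lem:run}
Let $a$ be a vertex of $A$ with a zero in every bundle, and let $\alpha$ be its data part. The least index run from $a$ has at least $|Z_B(\alpha)|$ steps.
\end{lem}

\begin{proof}
We cut the run at the vertices $w(\ell,I)$ of Lemma~\ref{lem:rest}, where $I$ ranges over the initial segments of the list that end with a slot or a bundle. This gives the following description. Every bit has an even \emph{cap}, initially $0$. In \emph{round} $\ell=0,1,\dots$ the slots and bundles are \emph{raised} one at a time, in the order above, which changes the caps of their bits from $2\ell$ to $2\ell+2$. Each raising is followed by a \emph{phase}, in which only bits with $c_j$ below the cap are flipped. The phase ends at a \emph{rest}, where every outgoing bit is at its cap. We shall not need to know the order of the moves within a phase.

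A bit that differs from its starting value has an odd count, and so is below its cap. Call a member of a bundle \emph{active} if it starts at $0$. A bundle is \emph{spent} if all its active members are at their caps. It is \emph{full} if it has value $1$ and all its active members are one below their caps. Initially all bundles are spent. We use three facts.
\begin{enumerate}
\item[(B1)] A spent bundle stays spent, with value $0$, until it is raised.
\item[(B2)] If a spent bundle is raised and prefers $1$ throughout that phase, then it becomes full. Indeed, each active member flips once, and no other member can be $0$ at the rest. It stays full while it prefers $1$ and is not raised.
\item[(B3)] If a bundle has become full since it was last raised, and prefers $0$ at a rest, then it is spent there. Indeed, an active member equal to $1$ would be outgoing and below its cap.
\end{enumerate}

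These facts control the frame. Suppose that at a rest the frame is $L_e$, every frame bundle is full or spent, and $F_e$ is raised. Until $F_{e+1}$ is raised it has value $0$, so $F_e$, $F_{e+3}$ and $F_{e+4}$ prefer $1$. This gives a fourth fact.
\begin{enumerate}
\item[(B4)] In this situation $F_e$ becomes full, and the frame then stays in $\{U_{e+1},L_{e+1}\}$ until $F_{e+1}$ is raised. At a rest in this period with gate $e+1$ open, $F_{e+2}$ is spent and the frame is $L_{e+1}$.
\end{enumerate}

Let $x\in Z_B(\alpha)$ not be the sink of $B$. Call the end of a round \emph{standard for $x$} if the following hold:
\begin{itemize}
\item the data is $x$, and every data bit is at its cap or one below it;
\item the frame is $L_0$, the clock is all zeros, and the register holds $R(x)$;
\item every bundle is full or spent.
\end{itemize}
A data bit that is outgoing at $x$ in $B$ has its starting value, because $x\in Z_B(\alpha)$. At a standard vertex it is therefore at its cap.

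Suppose that round $\ell-1$ ends standard for $x$, and let $i=i(x)$. We show that round $\ell$ changes the data to $x^+$, and ends standard for $x^+$ unless $x^+$ is the sink of $B$.

\smallskip\noindent
\emph{First part of the round.}
Raising $F_0$ takes the run to stage $1$. By (B1) and (B2), the register keeps the value $R(x)$ during this stage, and $\tau$ changes from $t$ to $t+1$ in the phase in which $C_t$ is raised, for $t\le 2m+1$. In particular, $\tau=2s-1$ at the rest after slot $s$ is raised, and $\tau=2s$ at the next rest.

We claim that the protected bits outside slot $s=\lceil\tau/2\rceil$ always have their values in $x$. As long as this holds, the corrected word agrees with $x$ on all protected bits. A protected bit $j$ outside slot $s$ then prefers $\beta_j(x)$. If it is outgoing, it is at its cap: either its slot has not been raised in this round, or it has been flipped twice in this round, as we see next. So it does not move.

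Slot $s$, if $s\le m$, is unlocked, and its codeword is the corresponding part of $x$. Its protected bits began the round with count at most $2\ell$. They prefer $1-x_j$ while $\tau=2s-1$, and $x_j$ while $\tau=2s$. So each has flipped once by the rest after slot $s$ is raised, and has flipped back by the following rest. This happens before $C_{2s}$ is raised, which proves the claim. Every protected bit is thus flipped exactly twice.

Bit $i$ begins with count $2\ell$ and prefers $\beta_i(x)=1-x_i$ throughout. It flips exactly once.

Now let $j>i$ lie in slot $s$. After this slot is raised, there are rests with $\tau=2s-1$, $2s$, $2s+1$ and $2s+2$. At each of them, by (E1), bit $j$ is at its cap or equals $\tau\bmod2$. If it were below its cap at the fourth, it would have flipped at least three times in the round. As it began with count at least $2\ell-1$, this is impossible. So it reaches its cap and has value $\alpha_j$.

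Therefore, just before $C_{2m+2}$ is raised, the data is $x^+$ and every data bit has count at least $2\ell+1$.

\smallskip\noindent
\emph{Second part of the round.}
Assume that $x^+$ is not the sink of $B$. By (B1)--(B4), the remaining phases have the following effects.
\begin{center}
\begin{tabular}{|c|c|l|}
\hline
Raised & Frame at the rest & Other effects\\ \hline
$C_{2m+2}$ & $L_1$ & the clock runs out and gate $1$ opens\\
$F_1$ & $L_2$ & all clock and register bundles are spent\\
$F_2$ & $L_3$ & none\\
register & $L_3$ & all register bundles are full\\
$F_3$ & $L_4$ & the register holds $R(x^+)$, with its zeros spent\\
$F_4$ & $L_0$ & gate $0$ is open\\ \hline
\end{tabular}
\end{center}
The data does not move during these phases. Once the clock has run out, every data bit $j$ prefers $\beta_j(x^+)$, since $x^+$ fits both $R(x)$ and $R(x^+)$. The outgoing data bits are then at their caps, because $x^+\in Z_B(\alpha)$. So the round ends standard for $x^+$.

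\smallskip\noindent
\emph{Round $0$.}
The frame begins at $00000$, and raising $F_0$ changes it to $10000$, which has stage $1$. The register is all zeros and is not a record, so $i=0$. The argument above for $j>i$ shows that every data bit reaches its cap. The data is then $\alpha$ and stays so for the rest of the round. The clock bundles become full. Raising $F_1$ gives the frame $11000$, of stage $2$, and the clock bundles become spent. Raising $F_2$ gives $11100=L_3$. Now $F_0,F_1,F_2$ are full and all other bundles are spent, exactly as after the third line of the table. So round $0$ ends standard for $\alpha$, unless $\alpha$ is the sink of $B$.

By Lemma~\ref{lem:count}, each of the rounds $0,1,\dots,|Z_B(\alpha)|-1$ contains at least one step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $g=\lfloor d^{1/3}\rfloor$. For any $n\le d$ we have $m=O(d^{2/3})$, so there are $O(d^{2/3}\log d)$ control bits. Bundles of size $\lceil2\log_2d\rceil$ use $O(d^{2/3}\log^2d)$ bits in all. We can therefore choose $p$ so that $n=d-O(d^{2/3}\log^2d)$ and the total dimension is at most $d$. Enlarge one bundle to make the dimension exactly $d$, and take $B$ from Lemma~\ref{lem:large}.

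The fraction of vertices in which some bundle has no zero is at most $d\cdot d^{-2}=1/d$. For large $d$, the exceptional fraction in Lemma~\ref{lem:large} is also at most $1/d$. From every other vertex, Lemma~\ref{lem:run} gives at least $2^{-p}(3/2)^{n-G}$ steps. Since $p=O(d^{1/3})$ and $G\le d^{2/3}$, this is the stated bound.
\end{proof}

We remark that if $\beta_j=1$ for all $j$ and $a=0$, then $Z_B(\alpha)$ is the whole data cube, and Lemma~\ref{lem:run} gives $2^{d-o(d)}$ steps. So a bound $c^d$ with $c<2$ needs some hypothesis on the starting vertex or on the tie breaking, as in Section~\ref{sec:upper}.

\section{Discussion}
\label{sec:disc}

By Theorems~\ref{thm:avg} and~\ref{thm:lower}, the worst AUSOs for Zadeh's rule from a random start require $(3/2)^{d+o(d)}$ expected pivots. This holds both for least index tie breaking and for adversarial tie breaking. The upper bounds apply to linear programs over combinatorial cubes with a generic objective function. We do not know whether any such program attains the base $3/2$.

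We have no matching lower bounds for Theorem~\ref{thm:ties}. In particular, we do not know whether a tie breaking rule that sees only the visited vertices and their edges can make Zadeh's rule subexponential. Our upper bounds also rely on the alternation of the two variables of each direction, and we have not found a substitute for this on general polytopes.

Finally, we have not settled the question of \cite{AADMM} whether Zadeh's rule can follow a Hamiltonian path in every dimension. Corollary~\ref{col:Z} gives a necessary condition for such a cube: the faces containing its source must have at least $(2^d-1)/(2d)$ different sinks.

\end{document}
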